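# Coherence-Based Recovery with OMP/OLS: The Optimal Decay Is Polynomial, with Exponent √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herzet, Drémeau and Soussen proved that orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) recover a $k$-sparse vector in $k$ steps if the mutual coherence satisfies $\mu<1/k$ and the $j$-th ratio of consecutive sorted magnitudes exceeds $2\mu(k-j)/(1-j\mu)$. Near $\mu=1/k$, this requires a dynamic range exponential in $k$. We show that ratios $1+2\mu/(1-j\mu)$ suffice, so that a dynamic range of $k(k+1)/2$ covers all $\mu<1/k$. We then find the optimal decay. Up to absolute constants, the smallest dynamic range of a vector recovered in every dictionary of coherence at most $\mu$ is $(1-(k-1)\mu)^{-\sqrt2}$. This holds for both algorithms, every $k$ and every $\mu<1/k$.

## I. Introduction

Orthogonal matching pursuit (OMP) [1] and orthogonal least squares (OLS) [2] estimate the support of a sparse vector one index at a time. After each selection, they project the data onto the orthogonal complement of the chosen atoms. OMP chooses the atom most correlated with this residual, and OLS the atom that makes the next residual shortest. As in [3], we write Oxx in statements that apply to each of them.

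Oxx recovers every $k$-sparse vector in $k$ steps when the mutual coherence obeys $\mu<1/(2k-1)$ [4]–[6], and this uniform bound is sharp [7]. Better guarantees exist when the nonzero coefficients decay. They have been obtained under restricted isometry assumptions [8], for random signs [9] and for Gaussian dictionaries [10].

The closest work to ours is that of Herzet, Drémeau and Soussen [3]. They showed that decay extends the admissible coherence up to $\mu<1/k$ and no further. Covering this whole interval with their theorem requires each magnitude to be at least twice the next. They left the treatment of general decay patterns open. Studer [11] later gave two conditions for OMP in terms of the $\ell_1/\ell_\infty$ ratio of the unselected coefficients. One is checked over all subsets of the support, and again needs exponential decay near $\mu=1/k$. The other forces the atoms to be selected in order of magnitude.

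In this paper we determine how much decay is really needed. We allow Oxx to select atoms out of order, but we bound the harm done by the selections that can actually occur. This gives sufficient conditions with polynomial decay, and a converse with the same exponent $\sqrt2$.

Section II states the results and compares them with [3] and [11]. Section III contains the proofs.

## II. Context and Main Results

We observe $\mathbf y=\mathbf A\mathbf x+\mathbf w$ with $\|\mathbf w\|_2\le\epsilon$. The real dictionary $\mathbf A$ has unit-norm columns $\mathbf a_i$, and $|\langle\mathbf a_i,\mathbf a_l\rangle|\le\mu$ for $i\neq l$. Throughout the paper,
$$0<\mu<1/k .$$
Unless stated otherwise, $\epsilon=0$ and $\mathbf x$ is $k$-sparse with support $\mathcal Q^\star$. After permuting the atoms and changing their signs, we may assume that
$$\mathcal Q^\star=\{1,\dots,k\},\qquad x_1\ge x_2\ge\dots\ge x_k>0 .$$

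We say that Oxx *recovers* $\mathbf x$ if its first $k$ selections lie in $\mathcal Q^\star$, however ties are broken. We call $\mathbf x$ *$\mu$-recoverable* if this holds for every dictionary of coherence at most $\mu$. The *dynamic range* of $\mathbf x$ is $x_1/x_k$. We use the notation
$$t_j=\sum_{i=j+1}^k x_i,\qquad S_j=x_j+t_j,\qquad m_j=\frac1\mu+2-j,\qquad \tau_j=\frac{\mu}{1-j\mu}=\frac1{m_j-2}.$$

### A. $k$-step Analysis in the Noiseless Setup

The main theorem of [3, Th. 2] states that $\mathbf x$ is $\mu$-recoverable if
$$x_j>2(k-j)\,\tau_j\,x_{j+1}\qquad\text{for all } j<k. \tag{1}$$
A weaker sufficient condition is that, for all $j$,
$$\sum_{i=j+1}^k\Big(\frac{2x_i}{x_j}-1\Big)_+<\frac1\mu-k. \tag{2}$$
This is the one-step criterion of [3, Lemma 4] imposed on every subset of the support, as proposed for OMP in [11, Th. 12]. To see that (1) implies (2), bound each $x_i$ in the sum by $x_{j+1}$.

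We introduce two new conditions. Put $\kappa=1+\sqrt2$, $\delta_j=\mu+\tau_j^2$ and $C_0=1000$, and consider
$$x_j>3\tau_j\,t_j, \tag{3}$$
$$x_j>(\kappa\tau_j+C_0\delta_j)\,t_j. \tag{4}$$
Condition (3) is the one to use for moderate $k$. Condition (4) has the optimal leading constant. We have not optimized $C_0$.

**Theorem 1.** *Let $J\in\{0,\dots,k\}$. Assume that (3) holds for all $j\le J$, or that (4) holds for all $j\le J$. Assume also that (2) holds for all $j>J$. Then $\mathbf x$ is $\mu$-recoverable by Oxx.*

The case $J=0$ contains the direct part of [3, Th. 2]. The case $J=k$ gives new conditions on consecutive ratios, called "horizon-1" conditions in [3].

**Corollary 1.** *The vector $\mathbf x$ is $\mu$-recoverable by Oxx if*
$$x_j\ge\Big(1+\frac{2\mu}{1-j\mu}\Big)x_{j+1}\qquad\text{for all } j<k, \tag{5}$$
*or if*
$$x_j\ge\Big(1+\frac{\sqrt2\,\mu}{1-j\mu}+2C_0\delta_j\Big)x_{j+1}\qquad\text{for all } j<k. \tag{6}$$

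Condition (1) demands a ratio above one for $j<2k-1/\mu$. The ratio in (5) is smaller than that in (1) at all of these indices except at most two.

For example, the triangular numbers $x_j=\binom{k-j+2}{2}$ have ratios $1+2/(k-j)$, so they satisfy (5) for every $\mu<1/k$. In contrast, (1) or (2) can hold for every $\mu<1/k$ only if $x_j\ge2x_{j+1}$ for all $j<k$. For $k=100$, the required dynamic range drops from $2^{99}$ to $5050$.

This does not contradict the tightness statement in [3]. The examples there turn one inequality of (1) into an equality and have equal magnitudes from that index on. They say nothing about a slow decay spread over many indices.

### B. Necessary Decay and Optimal Dynamic Range

Our converse makes no assumption on the shape of $\mathbf x$.

**Theorem 2.** *There is an absolute constant $c>0$ such that every vector that is $\mu$-recoverable by OMP, or by OLS, satisfies*
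$$x_j>2\tau_j\,t_j\qquad\text{for all } j\le k, \tag{7}$$
$$\frac{x_p}{x_q}\ge c\left(\frac{1-(p-1)\mu}{1-(q-1)\mu}\right)^{\sqrt2}\qquad\text{for all } 1\le p\le q\le k. \tag{8}$$

Inequality (7) comes from the equiangular dictionary of [3]. For (8), we change the signs of some of its atoms, so that Oxx first selects a long sequence of small coefficients and then makes an error.

Let $R^\star(k,\mu)$ be the infimum of the dynamic ranges of the $k$-sparse vectors that are $\mu$-recoverable by Oxx. The bounds (6) and (8) match.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $k$ and all $\mu<1/k$,*
$$\frac{c}{(1-(k-1)\mu)^{\sqrt2}}\;\le\;R^\star(k,\mu)\;\le\;\frac{C}{(1-(k-1)\mu)^{\sqrt2}} .$$
*Neither $\kappa$ in (4) nor $\sqrt2$ in (6) can be replaced by a smaller constant, whatever value is given to $C_0$.*

In particular, $R^\star(k,\mu)\asymp k^{\sqrt2}$ for $1/(k+1)\le\mu<1/k$. The earlier conditions do not reach this order.

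- Under (2), fewer than $2(1/\mu-k)$ indices $i>j$ have $x_i\ge\frac34x_j$. Hence (1) and (2) force $x_1/x_k\ge(4/3)^{\lfloor (k-1)/\lceil 2(1/\mu-k)\rceil\rfloor}$, which is exponential in $k$ in this range of $\mu$.

- The ordered-selection condition [11, Th. 13] reads $2S_j<m_j(x_j-x_j'/(1+\mu))$, where $x'_j$ is the largest magnitude strictly below $x_j$, or zero if there is none. In the same range of $\mu$ it forces $x_1/x_k=\Omega(k^3)$. Indeed, let $j<j'$ be the first indices of two consecutive groups of equal magnitudes, and put $G=S_j/m_j$, $G'=S_{j'}/m_{j'}$, $z=m_{j'}/m_j$. Then $G-zG'=(1-z)x_j$ and $x_j>2G+2(1-\mu)G'$. Thus $G/G'\ge(1-\mu)\frac{2-z}{2z-1}\ge(1-\mu)z^{-3}$. The last group must be $\{k\}$, and multiplying over the groups gives the claim.

Our results also locate the threshold of an individual vector. Let $\mu^\star(\mathbf x)$ be the supremum of the values $\mu<1/k$ for which $\mathbf x$ is $\mu$-recoverable.

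**Corollary 2.** *For every $k$-sparse $\mathbf x$,*
$$\max_{j\le k}\Big(j+\frac{2t_j}{x_j}\Big)\le\frac1{\mu^\star(\mathbf x)}\le\max_{j\le k}\Big(j+\frac{3t_j}{x_j}\Big).$$
*The left inequality is an equality if $x_{j+1}/x_j$ is nondecreasing in $j<k$. This includes $x_j=\rho^j$ with $0<\rho\le1$ and $x_j=j^{-a}$ with $a\ge0$.*

### C. Compressible and Noisy Signals

Condition (3) is stable under perturbations.

**Theorem 4.** *If $\|\mathbf w\|_2\le\epsilon$ and*
$$x_j>3\tau_jt_j+2(1+3\tau_j)\,\epsilon\qquad\text{for all } j\le k, \tag{9}$$
*then the first $k$ selections of Oxx lie in $\mathcal Q^\star$.*

If $\mathbf x$ also has nonzero entries outside $\mathcal Q^\star$, their contribution can be included in $\mathbf w$. The theorem then holds with $\epsilon$ replaced by $\epsilon+\sum_{i>k}|x_i|$.

## III. Technical Details

Section III-A puts both selection rules in a common form. Section III-B studies a single iteration, and Section III-C proves the results.

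### A. OMP and OLS

Suppose that Oxx has selected $\mathcal Q\subsetneq\mathcal Q^\star$. We call $T=\mathcal Q^\star\setminus\mathcal Q$ the *state*, and set
$$m(T)=\frac1\mu+1-k+|T|,\qquad S(T)=\sum_{i\in T}x_i,\qquad h(T)=\sqrt{1-1/m(T)} .$$
We omit the argument $T$ when it is clear. Note that $m>|T|+1\ge2$, so $h>1/\sqrt2$. The state $\{j,\dots,k\}$ has $m=m_j$ and $S=S_j$.

Let $\tilde{\mathbf a}_i$ and $\mathbf r$ be the projections of $\mathbf a_i$ and $\mathbf y$ onto the orthogonal complement of the selected atoms. Over $i\notin\mathcal Q$, OMP maximizes $|\langle\tilde{\mathbf a}_i,\mathbf r\rangle|$. OLS maximizes $|\langle\tilde{\mathbf a}_i,\mathbf r\rangle|/\|\tilde{\mathbf a}_i\|_2$, since the square of this number is the decrease in $\|\mathbf r\|_2^2$.

Put $\lambda=\mu/(1+\mu)$ and $\mathbf E=\mathbf I-\mathbf A^T\mathbf A/(1+\mu)$. Then $E_{ii}=\lambda$ and $|E_{il}|\le\lambda$. With $\mathbf P$ the coordinate projector onto $\mathcal Q$, define the symmetric matrix
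$$\mathbf B=\sum_{s\ge0}\mathbf E(\mathbf P\mathbf E)^s=\mathbf E+\mathbf E_{\cdot\mathcal Q}(\mathbf I-\mathbf E_{\mathcal Q\mathcal Q})^{-1}\mathbf E_{\mathcal Q\cdot}. \tag{10}$$
The series converges because $\|\mathbf E_{\mathcal Q\mathcal Q}\|_2\le|\mathcal Q|\lambda<1$.

### B. Some Useful Lemmas

The first lemma is a matrix form of the bounds on projected atoms in [3], [6].

**Lemma 1.** *For all $i,l$ we have $|B_{il}|\le1/m$ and $B_{ii}\ge0$. Oxx selects an index $i\notin\mathcal Q$ maximizing $\pi_i|c_i|$, where*
$$c_i=x_i-b_i+e_i,\qquad b_i=\sum_{l\in T}B_{il}x_l,\qquad |e_i|\le\epsilon .$$
*Here $\pi_i=1$ for OMP and $\pi_i=h/\sqrt{1-B_{ii}}$ for OLS. In both cases,*
$$h\le\pi_i\le1,\qquad 1-1/m\le\pi_i(1-B_{ii})\le1. \tag{11}$$

*Proof:* The entries of the $s$-th term of (10) are at most $\lambda(|\mathcal Q|\lambda)^s$ in absolute value, and these bounds sum to $1/m$. The second expression in (10) gives $B_{ii}\ge0$, because $\mathbf I-\mathbf E_{\mathcal Q\mathcal Q}$ is positive definite.

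By the Schur complement formula, $\langle\tilde{\mathbf a}_i,\tilde{\mathbf a}_l\rangle=(1+\mu)(\mathbf I-\mathbf B)_{il}$ for $i,l\notin\mathcal Q$. Hence $c_i=\langle\tilde{\mathbf a}_i,\mathbf r\rangle/(1+\mu)$ has the stated form, with $e_i=\langle\tilde{\mathbf a}_i,\mathbf w\rangle/(1+\mu)$. Finally, (11) follows from $h^2\le1-B_{ii}\le1$. $\square$

The next lemma bounds the selected coefficient from below. It also covers a wrong atom, for which $x_l=0$.

**Lemma 2.** *Let $j=\min T$. If Oxx selects $l\ne j$ in state $T$, then*
$$m(x_j-2\epsilon)-2S\le(m-2)\,x_l .$$

*Proof:* Put $V=S-x_j-x_l$. Up to errors of size at most $V/m+\epsilon$, the numbers $c_j$ and $c_l$ equal $(1-B_{jj})x_j-B_{jl}x_l$ and $(1-B_{ll})x_l-B_{jl}x_j$. Choose $\sigma=\pm1$ with $\sigma c_l=|c_l|$. By the selection rule and (11),
$$0\ge\pi_jc_j-\sigma\pi_lc_l\ge\Big(1-\frac1m\Big)x_j-\Big[\sigma\pi_l(1-B_{ll})x_l+\frac{|\sigma\pi_lx_j-\pi_jx_l|}{m}\Big]-\frac{2V}m-2\epsilon .$$
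The bracket is at most $x_l+x_j/m$. For $\sigma=1$, this holds because $\pi_lx_j$ and $\pi_jx_l$ both lie in $[0,x_j]$. For $\sigma=-1$, its first term is nonpositive and its second is at most $(x_j+x_l)/m$. Thus $(m-2)x_j\le mx_l+2V+2m\epsilon$, which is the claim. $\square$

Lemma 2 is enough for condition (3). For the optimal constant we also need that $\mathbf B$ is nearly of rank one, in a direction that stays fixed during the whole run.

**Lemma 3.** *There is a vector $\mathbf v\in[-1,1]^k$, independent of the state, with the following property. For each state there is $\beta\in[0,1/m]$ such that*
$$|B_{il}-\beta v_iv_l|\le36\mu\qquad\text{for all } i,l\in\mathcal Q^\star .$$

*Proof:* Restrict all matrices to $\mathcal Q^\star\times\mathcal Q^\star$. Formula (10) remains valid since $\mathcal Q\subset\mathcal Q^\star$. As $\|\mathbf E\|_F\le k\lambda<1$, all eigenvalues of $\mathbf E$ except the largest are at most $1/\sqrt2$.

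Let $\mathbf v$ be an eigenvector for the largest eigenvalue, scaled so that $v_{i_0}=\|\mathbf v\|_\infty=1$ for some $i_0$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathbf v^\perp$. It commutes with $\mathbf E$.

From $\mathbf B=\mathbf E+\mathbf E\mathbf P\mathbf B$ we get
$$(\mathbf I-\mathbf E)\mathbf B=\mathbf E-\mathbf E(\mathbf I-\mathbf P)\mathbf B .$$
The entries on the right are bounded by $\lambda(1+|T|/m)\le2\lambda$. So if $\mathbf z$ is a column of $\mathbf B$, the vector $\mathbf d=(\mathbf I-\mathbf E)\mathbf z$ satisfies $\|\mathbf d\|_\infty\le2\lambda$. By the eigenvalue bound,
$$\|\boldsymbol\Pi\mathbf z\|_2\le(2+\sqrt2)\|\mathbf d\|_2\le2(2+\sqrt2)\lambda\sqrt k .$$

Write $\mathbf z=\mathbf E(\mathbf I-\boldsymbol\Pi)\mathbf z+\mathbf E\boldsymbol\Pi\mathbf z+\mathbf d$. The first term is a multiple of $\mathbf v$. The rows of $\mathbf E$ have norm at most $\lambda\sqrt k$, so the sum of the other two terms has sup-norm at most $2(2+\sqrt2)k\lambda^2+2\lambda<9\lambda$. It follows that $|z_i-v_iz_{i_0}|\le18\lambda$ for all $i$.

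Applying this to columns $l$ and $i_0$ gives
$$|B_{il}-v_iB_{i_0l}|\le18\lambda,\qquad|B_{li_0}-v_lB_{i_0i_0}|\le18\lambda .$$
Since $\mathbf B$ is symmetric, $\beta=B_{i_0i_0}$ has the required properties. $\square$

We use $\mathbf v$ to define a potential. For $T\subseteq\mathcal Q^\star$, put
$$f_\pm(T)=\Big(\sum_{i\in T}\frac{1\pm v_i}2\,x_i\Big)^{1/2},\qquad F=f_++f_-,\qquad H=\max(f_+,f_-).$$
Then $f_+^2+f_-^2=S$. Concavity of the square root gives
$$F(T')-F(T'\setminus\{l\})\ge F(T)-F(T\setminus\{l\})\qquad\text{for } l\in T'\subseteq T. \tag{12}$$
For a state with $j=\min T$, put $u(T)=hx_j-72\mu S$. We call the state *safe* if $mu>2HF$.

**Lemma 4.** *Let $\epsilon=0$. In a safe state $T$, Oxx selects an index $l\in T$, and*
$$F(T)-F(T\setminus\{l\})\ge\frac{u(T)}{2H(T)} .$$

*Proof:* Since $HF\ge S$, safety gives $hx_j\ge u>2S/m$. By Lemma 1,
$$|c_l|\ge h|c_j|\ge hx_j-|b_j|>S/m\ge|b_l|. \tag{13}$$
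As $c_l=x_l-b_l$ with $x_l\ge0$, this forces $x_l>0$ and $c_l>0$. In particular, $l\in T$.

Replacing $\mathbf v$ by $-\mathbf v$ changes neither $F$, $H$ nor the conclusion of Lemma 3. We may therefore assume $f_+\ge f_-$. Put
$$\theta=\beta\sum_{i\in T}v_ix_i=\beta(f_+^2-f_-^2)\ge0,\qquad \omega=\frac{1-v_l}{2}\in[0,1].$$
Lemma 3 gives $|b_i-v_i\theta|\le36\mu S$ for $i\in T$. Inserting this into $x_l-b_l\ge hx_j-|b_j|$, which is part of (13), we obtain $x_l\ge u-2\omega\theta$. By safety,
$$2\theta\le\frac{2F(f_+-f_-)}{m}\le\frac{u(f_+-f_-)}{f_+}.$$
Therefore
$$x_l\ge\frac u{f_+}\big((1-\omega)f_++\omega f_-\big).$$
Using concavity of the square root and then the Cauchy–Schwarz inequality,
$$F(T)-F(T\setminus\{l\})\ge\frac{x_l}2\Big(\frac{1-\omega}{f_+}+\frac\omega{f_-}\Big)\ge\frac u{2f_+}\big((1-\omega)f_++\omega f_-\big)\Big(\frac{1-\omega}{f_+}+\frac\omega{f_-}\Big)\ge\frac u{2f_+}.$$
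If $f_-=0$, then $\omega=0$ and the terms containing $\omega$ are omitted. $\square$

### C. Proofs of the Main Results

#### 1) Proofs of the Sufficient Conditions

*Proof of Theorem 1, states with $j=\min T>J$:* Condition (2) gives
$$\frac{2S}{x_j}-m=\sum_{i\in T\setminus\{j\}}\Big(\frac{2x_i}{x_j}-1\Big)-\Big(\frac1\mu-k\Big)<0 .$$
By Lemma 2, no wrong atom is selected in such a state. Since $\min T$ never decreases during a run, it remains to treat the initial part of the run, in which $\min T\le J$.

*Proof of Theorem 1 under (3), and of Theorem 4:* For Theorem 4, set $J=k$. Put $d_j=(x_j-2\epsilon)/3$, which is nonincreasing in $j$. Both hypotheses read
$$(m_j+1)d_j>S_j\qquad\text{for } j\le J .$$
In particular, $d_j>0$. We show by induction on the iterations that, in a state with $j=\min T\le J$, the selected index satisfies $x_l>d_j$. It then belongs to $\mathcal Q^\star$.

The state $T$ is obtained from $\{j,\dots,k\}$ by deleting indices selected earlier. By the induction hypothesis, each of these has a coefficient larger than $d_j$. Each deletion thus lowers $m$ by one and $S$ by more than $d_j$. Hence $(m+1)d_j>S$ in state $T$.

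If $x_l\le d_j$, then $l\neq j$, and Lemma 2 gives $3md_j-2S\le(m-2)d_j$. This says $(m+1)d_j\le S$, a contradiction. $\square$

*Proof of Theorem 1 under (4):*

*Step 1: rewriting the hypothesis.* If $C_0\delta_j\ge2$, then (4) gives $x_j>2t_j$, which implies (2) at index $j$. As $\delta_j$ increases with $j$, we may lower $J$ and assume $\delta_j<1/500$ for all $j\le J$.

For such $j$, we have $\zeta:=2\kappa\tau_j+102\mu<1/2$, and
$$\frac{\kappa\tau_j+102\mu}{1-\zeta}\le\kappa\tau_j(1+2\zeta)+204\mu=\kappa\tau_j+4\kappa^2\tau_j^2+204\mu(1+\kappa\tau_j)\le\kappa\tau_j+C_0\delta_j .$$
So (4) implies $(1-\zeta)x_j>(\kappa\tau_j+102\mu)t_j$, that is, $x_j-102\mu S_j>\kappa\tau_j(S_j+x_j)$. Since $\tau_j>1/m_j$,
$$m_j(x_j-102\mu S_j)>\kappa(S_j+x_j)\qquad\text{for } j\le J. \tag{14}$$

*Step 2: the first unsafe state.* By Lemma 4, it suffices to show that every visited state with $\min T\le J$ is safe. Suppose instead that a run visits safe states $T_0=\mathcal Q^\star,T_1,\dots,T_{n-1}$ and then an unsafe state $T_n$ with $j=\min T_n\le J$. The case $n=0$ is allowed. Since $72\sqrt2<102$, (14) gives
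$$u(T_n)\ge h(T_n)\,(x_j-102\mu S_j)>0. \tag{15}$$

Put $\Gamma_g=2H(T_g)/u(T_g)$ for $g\le n$. Then $m(T_n)\le\Gamma_nF(T_n)$. For $g<n$, safety and Lemma 4 give
$$m(T_g)>\Gamma_gF(T_g),\qquad 1\le\Gamma_g\big(F(T_g)-F(T_{g+1})\big). \tag{16}$$

Let $g\le n$ maximize $\Gamma_g$. Summing the second inequality of (16) from $g$ to $n-1$, we get
$$m(T_g)=m(T_n)+(n-g)\le\Gamma_gF(T_n)+\Gamma_g\big(F(T_g)-F(T_n)\big)=\Gamma_gF(T_g).$$
By the first inequality of (16), this forces $g=n$. Hence each of the first $n$ selections lowers $F$ by at least $1/\Gamma_n$.

*Step 3: comparison with the full tail.* Let $U=\{j,\dots,k\}$. The sets $T_g\cap U$ decrease from $U$ to $T_n$. By (12), each deletion along this chain also lowers $F$ by at least $1/\Gamma_n$. Therefore
$$m_j=m(T_n)+|U\setminus T_n|\le\Gamma_nF(U).$$
Together with (15), this gives
$$m_j(x_j-102\mu S_j)\le2\,\frac{H(T_n)}{h(T_n)}\,F(U). \tag{17}$$

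In state $T_n$ we have $H^2\le S\le|T_n|x_j\le(m-1)x_j$. Thus
$$\frac{H(T_n)^2}{h(T_n)^2}=H(T_n)^2+\frac{H(T_n)^2}{m(T_n)-1}\le H(U)^2+x_j .$$
Put $X=(H(U)^2+x_j)^{1/2}$ and $Y=\min(f_+(U),f_-(U))$. Then $X^2+Y^2=S_j+x_j$, and the right side of (17) is at most $2X(X+Y)$. Because $\kappa-2=1/\kappa$,
$$\kappa(X^2+Y^2)-2X(X+Y)=(X-\kappa Y)^2/\kappa\ge0 .$$
So (17) contradicts (14). $\square$

*Proof of Corollary 1:* Write (3) or (4) as $x_j>\vartheta_jt_j$. This holds for $j=k$ because $t_k=0$. If it holds at $j+1$, then $t_j<(1+1/\vartheta_{j+1})x_{j+1}$. It therefore holds at $j$ provided that
$$x_j/x_{j+1}\ge\vartheta_j+\vartheta_j/\vartheta_{j+1}. \tag{18}$$
For $j<k$ we have $0<\tau_j<1$ and $\tau_j=(1-\tau_j)\tau_{j+1}$.

If $\vartheta_j=3\tau_j$, the right side of (18) equals $1+2\tau_j$, which gives (5).

If $\vartheta_j=\kappa\tau_j+C_0\delta_j$, then $\vartheta_j\le(1-\tau_j)\vartheta_{j+1}+C_0\mu\tau_j$ and $\vartheta_{j+1}\ge\tau_j$. The right side of (18) is then at most $1+(\kappa-1)\tau_j+2C_0\delta_j$, which gives (6).

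In both cases Theorem 1 applies with $J=k$. $\square$

#### 2) Proofs of the Converse and Optimality Results

For signs $\boldsymbol\sigma\in\{\pm1\}^{k+1}$, the matrix $(1+\mu)\mathbf I-\mu\boldsymbol\sigma\boldsymbol\sigma^T$ has unit diagonal and positive eigenvalues $1+\mu$ and $1-k\mu$. It is therefore the Gram matrix of a dictionary of coherence $\mu$, in which atom $k+1$ is the wrong atom. For constant signs, this is the dictionary of [3].

Here $\mathbf E=\lambda\boldsymbol\sigma\boldsymbol\sigma^T$ and $\mathbf B=\boldsymbol\sigma\boldsymbol\sigma^T/m$. All the weights $\pi_i$ are equal, so both algorithms maximize the score
$$|x_i-\sigma_i\theta|,\qquad\text{where }\ \theta=\frac1{m(T)}\sum_{l\in T}\sigma_lx_l .$$
The wrong atom has score $|\theta|$.

Assume that $\mathbf x$ is $\mu$-recoverable, and consider the run that breaks ties in favor of the smallest index. The wrong atom is never a maximizer, so each selected index $l$ has $|x_l-\sigma_l\theta|>|\theta|$. Since $x_l>0$, this means that
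$$x_l-\sigma_l\theta>|\theta|. \tag{19}$$
In particular, $x_l$ is the largest unselected coefficient among those with sign $\sigma_l$. Hence *the indices of each sign are selected in increasing order*.

*Proof of Theorem 2, inequality (7):* Take all signs positive. Index $j$ is then selected in state $\{j,\dots,k\}$. There, (19) reads $x_j>2S_j/m_j$, which is (7). $\square$

*Proof of Theorem 2, inequality (8):* Put $\alpha=\sqrt2$, $\gamma=1/\sqrt2$ and $\eta=\sqrt2-1=1/(1+\alpha)$. Let $K\ge100$ be an absolute constant, to be fixed in Step 3, and put $Z=Km_q$. Choose $j\in\{p,\dots,q\}$ minimizing $x_j/(m_j+Z)^\alpha$.

If $m_j\le Z$, then
$$\frac{x_p}{x_q}\ge\frac{x_p}{x_j}\ge\Big(\frac{m_p}{2Km_q}\Big)^\alpha\ge(4K)^{-\alpha}\Big(\frac{1-(p-1)\mu}{1-(q-1)\mu}\Big)^\alpha,$$
which is (8). We now assume $m_j>Z$ and construct signs that lead to a contradiction. For the rest of this proof, write $m=m_j$, so that $m>200$, and scale $\mathbf x$ so that $x_j=1$.

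*Step 1: comparison with a power profile.* Put $s_*=m_q/m<1/K$. For $s\in[s_*,1]$, let $i(s)\in\{j,\dots,q\}$ be the index with $m_{i(s)}-1<ms\le m_{i(s)}$, and put $\phi(s)=x_{i(s)}$. The function $\phi$ is nondecreasing and at most one. By the choice of $j$,
$$\phi(s)\ge\Big(\frac{ms+Z}{m+Z}\Big)^\alpha\ge\Big(s+\frac{Z(1-s)}{2m}\Big)^\alpha .$$
So the excess $\xi(s)=\phi(s)-s^\alpha$ is nonnegative. On $[3/5,1]$ we have $\alpha s^{\alpha-1}\ge1$, and hence $\xi(s)\ge Z(1-s)/(2m)$. It follows that
$$S_j\ge m\int_{s_*}^1\phi(s)\,ds\ge\eta m-m_q+\frac Z{25}+I,\qquad\text{where }\ I=m\int_{s_*}^{3/5}\xi(s)\,ds. \tag{20}$$

*Step 2: choosing the negative signs.* Set $D_0=\eta$. As long as $D_n>s_*^\alpha$, put
$$s_n=D_n^\gamma,\qquad i_n=i(s_n),\qquad\phi_n=\phi(s_n)\in[D_n,1],$$
and define $D_{n+1}$ by
$$(m-n-1)D_{n+1}=(m-n)D_n-1-2\phi_n. \tag{21}$$
Each step lowers $(m-n)D_n$ by an amount between $1$ and $3$. The process thus stops at some $r$ with $1\le r<\eta m+1\le m/2$ and $D_r\le s_*^\alpha$. For $n<r$,
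$$\frac{1+D_n}{m-n}\le D_n-D_{n+1}=\frac{1+2\phi_n-D_n}{m-n-1}\le\frac6m. \tag{22}$$
In particular, $s_*<s_n\le\eta^\gamma<3/5$, so the construction is well defined and $i_n>j$.

We claim that
$$m(s_n-s_{n+1})\ge\frac2{(1+D_n)^2}\ge1\qquad\text{for } n\le r-2. \tag{23}$$
Write $D=D_n\in(0,\eta]$. From $(m-n)D\ge\eta m-3n$ we get $m/(m-n)\ge(3-D)/(3-\eta)$. Concavity of $D\mapsto D^\gamma$ and (22) then give
$$m(s_n-s_{n+1})\ge\gamma D^{\gamma-1}\,\frac{(1+D)(3-D)}{3-\eta}.$$
It thus suffices to show that $(1+D)^3(3-D)\ge(8\sqrt2-4)D^{1-\gamma}$. Using $6D^2-D^4\ge5D^2\ge D-0.05$ and the weighted arithmetic–geometric mean inequality,
$$(1+D)^3(3-D)=3+8D+6D^2-D^4\ge2.95+9D\ge\Big(\frac{2.95}\gamma\Big)^\gamma\Big(\frac9{1-\gamma}\Big)^{1-\gamma}D^{1-\gamma}.$$
The last constant is $7.48\ldots$, whereas $8\sqrt2-4=7.31\ldots$. This proves (23).

By (23), $j<i_0<i_1<\dots<i_{r-1}$. We give the indices $i_0,\dots,i_{r-1}$ the sign $-1$, and all other indices the sign $+1$.

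*Step 3: bounding the negative mass.* Put $\rho_n=(m-n)/(1+D_n)$. By (22),
$$\rho_{n+1}-\rho_n=\frac{2\phi_n-D_n-D_{n+1}}{(1+D_n)(1+D_{n+1})}.$$
All the $D_n$ lie in $[-6/m,\eta]$, and consecutive ones differ by at most $6/m$. For $1\le n<r$, we therefore have
$$\rho_{n+1}-\rho_n\le\frac{2(\phi_n-D_{n-1})_+}{(1+D_{n-1})^2}+O(1/m)\le m\int_{s_n}^{s_{n-1}}\xi(s)\,ds+O(1/m).$$
The second inequality uses (23) and the bound $\xi\ge(\phi_n-D_{n-1})_+$ on $[s_n,s_{n-1}]$. The implied constants are absolute and independent of $K$. The increment for $n=0$ is $O(1)$, and $\rho_0=m/\sqrt2$. Summing over $n$ gives
$$\rho_r\le m/\sqrt2+I+C_1 \tag{24}$$
for an absolute constant $C_1$ independent of $K$.

Put $\Sigma_n=(m-n)(1-D_n)/2$. By (21), $\Sigma_{n+1}=\Sigma_n+\phi_n$. Also $\Sigma_0=m-m/\sqrt2$ and $2\Sigma_r=\rho_r(1-D_r^2)\le\rho_r$. Combining (20) and (24), we obtain
$$\Delta:=S_j-2\sum_{n<r}\phi_n-\Sigma_0=S_j-2\Sigma_r+\Sigma_0\ge\frac{Km_q}{25}-m_q-C_1 .$$
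Since $m_q>2$, we can fix the absolute constant $K$ so that $\Delta\ge m_q$.

*Step 4: index $j$ cannot be selected.* Consider the iteration at which $j$ is selected. The indices of each sign are selected in increasing order. The state is therefore $T=\{j,\dots,k\}\setminus\{i_0,\dots,i_{n-1}\}$ for some $0\le n\le r$. In this state, $m(T)=m-n$ and $\sum_{l\in T}\sigma_lx_l=\Sigma_n+\Delta$, so
$$2\theta=1-D_n+\frac{2\Delta}{m-n}.$$
By (19), the score of $j$ is $1-\theta$.

- If $n<r$, the unselected index $i_n$ has score at least $\phi_n+\theta\ge D_n+\theta>1-\theta$.
- If $n=r$, then $D_r\le s_*=m_q/m$ and $\Delta\ge m_q$ give $2\theta>1$. The wrong atom has score $\theta>1-\theta$.

In both cases $j$ is not a maximizer, which is the desired contradiction. $\square$

*Proof of Theorem 3:* Put $\Lambda=1/(1-(k-1)\mu)$. The lower bound is (8) with $p=1$ and $q=k$.

For the upper bound, take the vector with equality in (6). Comparison with an integral gives $\sum_{j<k}\tau_j\le1+\ln\Lambda$. Since $\tau_j<1/(k-j)$, we also have $\sum_{j<k}\delta_j\le1+\pi^2/6<3$. Hence
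$$\ln(x_1/x_k)\le\sqrt2\,(1+\ln\Lambda)+6C_0 .$$

Suppose now that (6) were sufficient with some $a\in[0,\sqrt2)$ in place of $\sqrt2$, and any fixed constant in place of $C_0$. The same computation would give $R^\star(k,\mu)=O(\Lambda^a)$. This contradicts the lower bound for $\mu=1/(k+1)$ and $k\to\infty$.

Finally, the proof of Corollary 1 remains valid with $1+a$ in place of $\kappa$. So (4) cannot be sufficient with a constant smaller than $\kappa$ either. $\square$

*Proof of Corollary 2:* Conditions (7) and (3) are equivalent to $1/\mu>j+2t_j/x_j$ and $1/\mu>j+3t_j/x_j$, respectively. The two bounds thus follow from Theorems 2 and 1.

Now let the ratios $x_{j+1}/x_j$ be nondecreasing, and assume (7). Fix $j$. The positive terms in (2) are the first $p$ terms, for some $0\le p\le k-j$. Since $j\le k-p$, we have $x_{j+s}/x_j\le x_{k-p+s}/x_{k-p}$ for $1\le s\le p$. The sum in (2) is therefore at most $2t_{k-p}/x_{k-p}-p$, which is less than $1/\mu-k$ by (7). Theorem 1 with $J=0$ shows that $\mathbf x$ is $\mu$-recoverable. $\square$

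## IV. Conclusions

The coherence limit $\mu<1/k$ of [3] can be reached without exponential decay. Consecutive ratios $1+2\mu/(1-j\mu)$ suffice for both OMP and OLS (Corollary 1), and the underlying tail condition is stable under bounded noise (Theorem 4). The best leading constant in such ratios is $\sqrt2$, and the smallest dynamic range compatible with guaranteed recovery is of order $(1-(k-1)\mu)^{-\sqrt2}$ (Theorems 2 and 3).

Two questions remain open. The absolute constants in Theorem 3 are far apart, so the optimal exponent improves on (5) only for very large $k$. Also, Corollary 2 gives the threshold $\mu^\star(\mathbf x)$ exactly for log-convex magnitudes, but only within a factor $3/2$ for an arbitrary vector.

## References

[1] Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad, "Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition," *Proc. 27th Asilomar Conf. Signals, Systems and Computers*, 1993.

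[2] S. Chen, S. A. Billings and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, vol. 50, 1989.

[3] C. Herzet, A. Drémeau and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," arXiv:1401.7533.

[4] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] C. Soussen, R. Gribonval, J. Idier and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," arXiv:1111.0522.

[6] C. Herzet, C. Soussen, J. Idier and R. Gribonval, "Exact recovery conditions for sparse representations with partial support information," arXiv:1305.4008.

[7] T. T. Cai, L. Wang and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

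[9] K. Schnass, "Average performance of orthogonal matching pursuit (OMP) for sparse approximation," arXiv:1809.06684.

[10] J. Wen, R. Zhang and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071.

[11] C. Studer, "Recovery of signals with low density," technical report, arXiv:1507.02821, revised version.
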